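# A Randomized Modified Cholesky Factorization with Nearly Minimal Diagonal Perturbation in a Prescribed Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The revised modified Cholesky algorithm of Schnabel and Eskow factors $A+E$, with $E$ nonnegative and diagonal. Its bound on $E$ is of order $n$ times the largest entry of $A$, and $E$ can exceed what is needed by a factor of order $n$. This paper replaces that bound by a comparison with the best diagonal perturbation, in any norm for which a projection routine is supplied. Given a margin $\omega>0$, a randomized algorithm finds, with high probability, an $E$ with $\lambda_{\min}(A+E)\ge(1-\epsilon)\omega$. Its norm is at most $1+\epsilon$ times that of any nonnegative diagonal matrix achieving margin $\omega$. A limit on the largest entry of $E$ can be imposed at the same time. For fixed $\epsilon$ and a fixed ratio of $\max_i|A_{ii}|$ to $\omega$, the work beyond one Cholesky factorization is, up to logarithmic factors, $n^2$ operations and $n$ projections. For the maximum, Frobenius and trace norms the projections fit within the same operation count. The analysis is in exact arithmetic, and the hidden factors are large.

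## 1 Introduction

A modified Cholesky factorization takes a symmetric matrix $A\in R^{n\times n}$, typically a Hessian, and returns the Cholesky factor of a nearby positive definite matrix $A+E$. Four things are customarily asked of it [17, 18]: 1) it should leave a safely positive definite matrix alone; 2) otherwise $E$ should be little larger than necessary; 3) $A+E$ should be kept away from singularity; 4) the additional work should be about $n^2$ operations.

The standard methods are those of Gill, Murray and Wright [10] and of Schnabel and Eskow [17]. The second was revised in [18], and we refer to that version as SE99. All three use a diagonal $E$. Relative to the largest entry of $A$, the *a priori* bound on $E$ is quadratic in $n$ for the first method and linear for the other two. Later variants by Fang and O'Leary [8] and by Reimer [16] also have linear bounds.

These bounds leave two difficulties. They do not relate $E$ to the perturbation that $A$ actually requires. They also say nothing about how the perturbation is distributed. Even the smallest sufficient multiple of the identity, which is optimal in the maximum norm, may add far too much to almost every diagonal entry.

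This paper addresses both. Let $\lambda_1(A)$ be the least eigenvalue of $A$, let $\gamma=\max_i|A_{ii}|$, and let $\|E\|$ be the largest entry of $E$. Call a nonnegative diagonal matrix $D$ *admissible* if $\lambda_1(A+D)\ge\omega$. The least value of $\|D\|$ over admissible $D$ is $\sigma=\max\{0,\omega-\lambda_1(A)\}$. The user chooses a norm $N$ and a number $c\ge1$, and supplies Euclidean projection onto the intersection of a ball of $N$ with a cube $[0,b]^n$. With high probability, our algorithm returns $E$ such that

$$\lambda_1(A+E)\ge(1-\epsilon)\omega,\qquad \|E\|\le(1+\epsilon)c\sigma,$$

$$N(E)\le(1+\epsilon)\min\{N(D):D\text{ admissible},\ \|D\|\le c\sigma\}.$$

For large $c$ the minimum is over all admissible matrices. The norm need not be separable, symmetric or monotone. Apart from powers of $1/\epsilon$ and logarithms, the extra work is $n^2(1+\gamma/\omega)$ operations and $n(1+\gamma/\omega)$ projections. The elimination order is unrestricted.

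For the maximum norm alone, the task amounts to estimating an eigenvalue. The contribution here is the guarantee for a general norm, and more generally for any compact convex set of nonnegative diagonals, at nearly quadratic cost. The price relative to SE99 is randomization, large hidden factors, and a cost that depends on $\gamma/\omega$.

Section 2 reviews earlier bounds and the techniques we borrow. Section 3 gives two motivating examples. Section 4 states the algorithm, and Section 5 proves the bounds. Section 6 discusses cost, and shows how to retain the SE99 criterion for $E=0$ at about $n^{5/2}$ extra operations.

## 2 Background on Modified Cholesky Factorizations

Let $\xi=\max_{i\ne j}|A_{ij}|$. SE99 takes ordinary Cholesky steps while the pivot is at least $\bar\tau\gamma$ and the remaining diagonal passes tests governed by a parameter $\mu\le1$. In particular, it does not take a step that would create a diagonal entry below $-\mu\gamma$. After that it adds nondecreasing amounts to the pivots, chosen from Gerschgorin bounds. Theorem 5.2 of [18] states that $E=0$ if $A$ is positive definite with all pivots at least $\bar\tau\gamma$. Otherwise it gives

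$$\|E\|\le g+\frac{2\tau}{1-\tau}(g+\gamma),\qquad g\le\begin{cases}\gamma+(n-1)\xi,&k=0,\\ (n-k-1)\big((1+\mu)\gamma+\xi\big),&k>0,\end{cases}\tag{2.1}$$

where $k$ counts the ordinary steps and $\tau$ is a small tolerance.

Cheng and Higham [5], and Fang and O'Leary [8], also modify symmetric indefinite factorizations. Their bounds do involve $\lambda_1(A)$. However, $E$ is not diagonal, and the bounds contain the condition number of a triangular factor, which can be exponential in $n$.

Finding a smallest admissible diagonal is a convex problem with a semidefinite constraint. Dong [7] treats problems of this kind by a barrier coordinate method that maintains a full inverse. For the trace norm, the dual is a semidefinite program with diagonal constraints. Lee and Padmanabhan [13] solve that program in nearly linear time, with additive error $\epsilon$ times the sum of the absolute entries of the matrix. For extreme eigenvalues, Wang, Wang, Garber and Srebro [19] combine shifted inverses with coordinate descent.

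Our algorithm uses several known ideas.

- The outer loops combine matrix multiplicative weights [3] with a gradually decreasing regularization. Jambulapati et al. [12] use such a combination for diagonal and other structured preconditioners, and theirs is the closest method we know.
- Proximal problems with geometrically growing weights appear in Allen-Zhu [2] and Davis et al. [6]. The majority rule for choosing among repeated runs is due to Nemirovsky and Yudin [15].
- The innermost loop is related to follow-the-leader methods [11]. Its exceptional steps are counted in the manner of Garg and Könemann [9].

The steps that make a general norm tractable are Lemmas 5.2 and 5.3.

We use two facts from [4]: inversion is operator convex on positive definite matrices, and $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$ (the Golden–Thompson inequality). We also use the following bound [1]. If $\Omega\in R^{n\times m}$ has independent entries $\pm m^{-1/2}$ with equally likely signs, then for each fixed $v$ and $0<\zeta\le1/2$,

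$$\Pr\left[\,\big|\|\Omega^Tv\|_2^2-\|v\|_2^2\big|>\zeta\|v\|_2^2\,\right]\le2e^{-m\zeta^2/6}.\tag{2.2}$$

## 3 Motivating Examples

Let $\mathbf 1$ be the vector of ones, and take $A=\mathbf 1\mathbf 1^T-\frac12I$ with $n\ge3$. The matrix $(\frac12+\omega)I$ is admissible. One ordinary step would create diagonal entries $-3/2$, so SE99 enters its second phase at once. It adds $n-3/2$ to the first pivot and at least as much to every other. The factor $n$ in (2.1) therefore comes from the algorithm itself, and a sharper analysis cannot remove it.

The second example shows why knowing $\lambda_1(A)$ is not enough. Let $s=n-1$, ignore the margin, and take

$$A=\begin{bmatrix}0&\mathbf 1^T\\ \mathbf 1&0\end{bmatrix}.$$

For positive $d$, the matrix $A+\operatorname{diag}(d)$ is positive semidefinite exactly when $d_1\ge\sum_{i>1}1/d_i$. The optimal choices in three norms have the following orders of magnitude.

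| Norm minimized | $d_1$ | $d_2,\dots,d_n$ | Maximum | Frobenius | Trace |
|---|---|---|---|---|---|
| Maximum | $s^{1/2}$ | $s^{1/2}$ | $s^{1/2}$ | $s$ | $s^{3/2}$ |
| Frobenius | $s^{3/4}$ | $s^{1/4}$ | $s^{3/4}$ | $s^{3/4}$ | $s^{5/4}$ |
| Trace | $s$ | $1$ | $s$ | $s$ | $s$ |

By the Cauchy–Schwarz inequality, every feasible $D$ has $\|D\|\operatorname{tr}D\ge s^2$. The product of the two separate minima is only $2s^{3/2}$. Hence no single perturbation is within a constant factor of optimal in every norm, and the norm must be part of the input. The parameter $c$ sets how much of the maximum norm may be given up to improve the other one.

## 4 The Complete Factorization Algorithm

We identify $d\in R^n$ with $D=\operatorname{diag}(d)$, and write $\preceq$ for the semidefinite order. The norm $N$ is scaled so that

$$\|d\|_\infty\le N(d)\le\nu\|d\|_\infty\tag{4.1}$$

for a known $\nu$. The Euclidean projection onto a closed convex set $K$ is $\Pi_K$. Arithmetic is exact, and scalar elementary functions and random draws have unit cost. Throughout, $\alpha=\epsilon/100$. The parameter $p_0$ is the failure probability allowed to each elementary randomized step, and is fixed in the proof of Theorem 5.6.

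The main algorithm relies on a procedure Correct. Given a matrix $M$ and a set $K$, it either rejects or returns $d\in K$ for which $M+D$ is nearly positive semidefinite.

**Algorithm 4.1 – Modified Cholesky factorization in the norm $N$**

Given symmetric $A$, $\omega>0$, $0<\epsilon<1$ and $c\ge1$, set

$$M=A-\omega I,\qquad G=\gamma+(n-1)\xi+\omega,\qquad\theta=\alpha^2\omega,\qquad\beta_j=\alpha\omega(1+\alpha)^j.$$

1. *(Estimate $\sigma$.)* For $j=0,1,\dots$, up to the first $j$ with $\beta_j\ge G$, call Correct with $K=\{\beta_j\mathbf 1\}$. Stop at the first acceptance. If $j=0$, set $E=0$ and go to step 3. Otherwise set $\bar\sigma=(1+15\alpha)\beta_j$.
2. *(Minimize $N$.)* For $j=0,1,\dots$, up to the first $j$ with $\beta_j\ge\nu G$, call Correct with $K=\{d\in[0,c\bar\sigma]^n:N(d)\le\beta_j\}$. For the first $d$ returned, set $E=(1+14\alpha)D$.
3. *(Factor.)* Compute the Cholesky factorization of $A+E$, in any order.

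If a search ends without acceptance, or step 3 breaks down, use $E=GI$ instead.

The input of Correct is a symmetric $M$, numbers $G\ge\theta>0$ and $b>0$, and a nonempty closed convex set $K$, such that

$$M_{ii}\le\gamma,\qquad M+GI\succeq0,\qquad K\subseteq[0,b]^n.\tag{4.2}$$

We take $b=\beta_j$ in step 1 and $b=c\bar\sigma$ in step 2. The procedure maintains $W=\operatorname{diag}(w)$ with

$$W\succeq\theta I,\qquad M+W\succeq0.\tag{4.3}$$

For the current $W$ and for $d\ge0$, define

$$C=W^{-1/2}(M+W)W^{-1/2},\qquad\Delta_i(d)=1+d_i/w_i,\qquad R(d)=\big(C+\operatorname{diag}\Delta(d)\big)^{-1}.$$

The remaining parameters are

$$\chi=1+\gamma/\theta,\qquad\eta=12\alpha,\qquad J=\lceil\log_2(2G/\theta)\rceil,\qquad T=\lceil\alpha^{-2}\log(4n)\rceil,$$

$$r=\Big\lceil2\log_2\Big(2+\frac{14nb}{\alpha\theta}\Big)\Big\rceil,\qquad\zeta=\frac{\alpha}{160r},\qquad m=\lceil6\zeta^{-2}\log(4n/p_0)\rceil.$$

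The matrices $R(d)$ are never formed. A sum $S$ of them is stored as a list of vectors $d$. To *sketch* $S$ means to draw a fresh $\Omega$ as in (2.2) and compute, by Lemma 5.1, a matrix $F$ with

$$\|F-e^{\alpha S/2}\Omega\|_F\le\zeta/10.\tag{4.4}$$

**Algorithm 4.2 – Correct**

Set $w=G\mathbf 1$. For $j=1,\dots,J$:

1. Set $S=0$. For $t=1,\dots,T$:
   - Set $z_0=\Pi_K(0)$. For $i=1,\dots,r$:
     - Set $\kappa_i=2^i\zeta/(nb^2)$. Sketch $S$ and set $Y=F/\|F\|_F$.
     - Run Solve$(Y,z_{i-1},\kappa_i)$ independently $\lceil8\log(1/p_0)\rceil$ times.
     - Let $z_i$ be an output within Euclidean distance $2\sqrt{\zeta/\kappa_i}$ of more than half of the outputs.
   - Set $d^{(t)}=z_r$ and add $R(d^{(t)})$ to $S$.
2. Sketch $S$. Reject if $\|F\|_F^2>2n\exp(\alpha T(\frac12+2\alpha))$.
3. Set $u_j=\frac1T\sum_td^{(t)}$, and replace $w$ by $u_j+\eta w+\theta\mathbf 1$.

Return $d=\sum_j\eta^{J-j}u_j\big/\sum_j\eta^{J-j}$. If any step is undefined, reject.

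The procedure Solve approximately minimizes $\operatorname{tr}(Y^TR(d)Y)+\kappa\|d-z\|_2^2$ over $K$. In it, and in Lemma 5.2, a subscript $i$ or $j$ on an $n\times m$ matrix denotes a row.

**Algorithm 4.3 – Solve$(Y,z,\kappa)$**

Set $\rho=\zeta/56$ and $t_0=\lceil4n\chi/\rho\rceil$. Let $q$ be the least positive integer with $2+2\log(q(1+b/\theta))\le\rho q$.

Initialize $a=t_0\Delta(z)$, $B=t_0Y$ and $V=0$. For $t\le t_0$, put $d^t=z$ and $U^t=0$.

For $t=t_0+1,\dots,qt_0$:

1. Set $X_i=B_i/a_i$ and $g_i=\|X_i\|_2^2/w_i$ for all $i$. Write $h(d)=g^Td-\kappa\|d-z\|_2^2$.
2. Compute $d^+=\Pi_K(z+g/(2\kappa))$, which maximizes $h$ on $K$. Set
$$d^t=z+\frac{2}{\max\{2,h(d^+)\}}(d^+-z).$$
3. If $h(d^+)>2$, or $\Delta_i(d^t)>\rho a_i$ for some $i$, set $U^t=0$. Otherwise set $U^t=V$, draw $j$ uniformly from $\{1,\dots,n\}$, and replace $V$ by $V+(ne_jX_j-V)/t_0$.
4. Add $\Delta(d^t)$ to $a$, and add $Y-CU^t$ to $B$.

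Return the mean $\bar d$ of $d^1,\dots,d^{qt_0}$.

The product $CV$ is maintained along with $V$, using one column of $C$ per update. An iteration therefore takes $O(nm)$ operations and one projection. Every vector returned by Solve or Correct is a convex combination of points of $K$, whatever the random draws.

## 5 Upper Bounds on $\|E\|$ and $N(E)$

We analyze the loops from the inside out. Until Theorem 5.7, $\tilde O$ hides fixed powers of $1/\alpha$ and $\log(2n(G+b)/(\theta p_0))$. Lemmas 5.1–5.5 assume (4.2) and (4.3). These imply

$$C\succeq0,\qquad C_{ii}\le\chi,\qquad\|C\|_2\le n\chi,\qquad0\prec R(d)\preceq I.$$

Since $R(d)=W^{1/2}(M+2W+D)^{-1}W^{1/2}$, we also have

$$M+D\succeq0\ \Rightarrow\ R(d)\preceq\tfrac12I,\qquad\quad R(d)\preceq(\tfrac12+3\alpha)I\ \Rightarrow\ M+D\succeq-12\alpha W.\tag{5.1}$$

For $P\succeq0$ put $f_P(d)=\operatorname{tr}(PR(d))$. This function is convex on $d\ge0$, takes values in $[0,\operatorname{tr}P]$, and satisfies

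$$-\partial_if_P(d)=\|P^{1/2}R(d)e_i\|_2^2/w_i\in[0,\operatorname{tr}P/\theta].\tag{5.2}$$

**Lemma 5.1** *If $S$ is a sum of at most $T$ matrices $R(d)$ with $d\geq 0$, then (4.4) can be achieved with probability at least $1-p_0$ in $\tilde O(n^2\chi)$ operations.*

**Proof.** To apply $R(d)$ to a vector $y$, use randomized Gauss–Seidel [14] on $H=C+\operatorname{diag}\Delta(d)$, starting from zero. We have $H\succeq I$ and $H\succeq\operatorname{diag}(H)/(1+\chi)$. If the current error is $v$, a step in coordinate $i$ costs $O(n)$ and lowers $v^THv$ by $(Hv)_i^2/H_{ii}$. For uniform $i$, the expected decrease is at least $v^THv/(n(1+\chi))$. Initially $v^THv\le\|y\|_2^2$. By Markov's inequality, $\lceil n(1+\chi)\log(1/(s^2p'))\rceil$ steps give Euclidean error at most $s\|y\|_2$, except with probability $p'$.

With at most $T$ such solves, each of accuracy $s/T$, we can apply $\alpha S/2$ with error at most $s\|y\|_2$. Use this to generate the Taylor terms of $e^{\alpha S/2}\Omega$ successively. Since $\|\alpha S/2\|_2\le T$ and $\|\Omega\|_F=\sqrt n$, induction bounds the error in term $j$ by $\sqrt n((T+s)^j-T^j)/j!$. For $s\le1$, these errors sum to at most $2s\sqrt ne^T$. The terms beyond index $j_0$ contribute at most $\sqrt n\,2^{-j_0}e^{2T}$. Both bounds are below $\zeta/20$ for suitable $j_0$ and $\log(1/s)$ of size $O(T+\log(n/\zeta))$. In all there are $\tilde O(1)$ solves, and we divide $p_0$ among them. □

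The next lemma shows that about $n\chi$ inexpensive iterations suffice in Solve, although $K$ may couple all the coordinates.

**Lemma 5.2** *Let $\|Y\|_F\le1$, $z\in K$, $\kappa>0$ and $\psi(d)=\kappa\|d-z\|_2^2$. Let $d^*$ minimize $f_{YY^T}+\psi$ on $K$. With probability at least $3/4$, the output of Solve satisfies $\kappa\|\bar d-d^*\|_2^2\le\zeta$.*

**Proof.** Write $\langle U,X\rangle=\operatorname{tr}(U^TX)$ and $\|U\|_C^2=\langle U,CU\rangle$. First,

$$f_{YY^T}(d)=\min_U\Big\{\|U\|_C^2+\sum_i\frac{\|(Y-CU)_i\|_2^2}{\Delta_i(d)}\Big\}.\tag{5.3}$$

Indeed, the left side is the maximum over $X$ of $2\langle Y,X\rangle-\|X\|_C^2-\sum_i\Delta_i(d)\|X_i\|_2^2$. Substituting $\|X\|_C^2\ge2\langle CU,X\rangle-\|U\|_C^2$ bounds it by the expression in braces. Equality holds at $U=R(d)Y$.

Let $v=f_{YY^T}(d^*)+\psi(d^*)$ and $V^*=R(d^*)Y$. Comparison with $d=z$ gives $\|V^*\|_C^2\le v\le1$. After iteration $t$, define

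$$\Lambda_t=\sum_i\frac{\|B_i\|_2^2}{a_i}+\sum_{s\le t}\big(\|U^s\|_C^2+\psi(d^s)\big)+t_0\|V-V^*\|_C^2 .$$

Then $\Lambda_{t_0}\le2t_0$. At the end, $a=qt_0\Delta(\bar d)$ and $B=qt_0(Y-C\bar U)$, where $\bar U$ is the mean of the $U^t$. Convexity and (5.3) give

$$f_{YY^T}(\bar d)+\psi(\bar d)\le\Lambda_{qt_0}/(qt_0).\tag{5.4}$$

Consider one iteration. Strong concavity of $h$ and $h(z)\ge0$ imply $\psi(d^+)\le h(d^+)$. It follows from step 2 that

$$\psi(d^t)\le2\ \text{ always},\qquad h(d^t)\ge2\ \text{ if }h(d^+)>2.$$

Put $Q=Y-CU^t$ and $\Delta_i=\Delta_i(d^t)$. Expanding $B_i+Q_i=(a_i+\Delta_i)X_i+(Q_i-\Delta_iX_i)$ gives

$$\frac{\|B_i+Q_i\|_2^2}{a_i+\Delta_i}-\frac{\|B_i\|_2^2}{a_i}=2\langle Q_i,X_i\rangle-\Delta_i\|X_i\|_2^2+\frac{\|Q_i-\Delta_iX_i\|_2^2}{a_i+\Delta_i}.\tag{5.5}$$

*Case 1: $\Delta_i>\rho a_i$ for some $i$.* Here $U^t=0$ and $V$ is unchanged. Replacing the last denominator in (5.5) by $\Delta_i$ bounds (5.5) by $\|Y_i\|_2^2/\Delta_i$. So $\Lambda$ increases by at most 3. Each such iteration multiplies some $a_i$ by more than $1+\rho$, and every $a_i$ stays in $[t_0,qt_0(1+b/\theta)]$. The number of these iterations is thus at most

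$$\frac{2n}{\rho}\log\big(q(1+b/\theta)\big)\le\frac{t_0}2\log\big(q(1+b/\theta)\big).$$

In the remaining cases $\Delta_i\le\rho a_i$ for all $i$. The last term of (5.5) is then at most $2\|Q_i\|_2^2/t_0+2\rho\Delta_i\|X_i\|_2^2$. Moreover,

$$\frac{2\|Q\|_F^2}{t_0}\le\frac{4+4n\chi\|U^t\|_C^2}{t_0}\le\rho+\rho\|U^t\|_C^2,\qquad\sum_i\Delta_i\|X_i\|_2^2=\|X\|_F^2+h(d^t)+\psi(d^t).$$

Hence the two sums in $\Lambda$ together increase by at most

$$2\langle Y-CU^t,X\rangle-(1-2\rho)\big(\|X\|_F^2+h(d^t)\big)+(1+\rho)\|U^t\|_C^2+5\rho.\tag{5.6}$$

*Case 2: $h(d^+)>2$.* Again $U^t=0$ and $V$ is unchanged. Since $\rho\le1/20$, the quantity (5.6) is at most $(1-2\rho)^{-1}-2(1-2\rho)+5\rho\le0$.

*Case 3: $h(d^+)\le2$.* Now $U^t=V$ and $h(d^t)\ge h(d^*)$. Conditional on the past, $\hat X=ne_jX_j$ has mean $X$, and $\mathbb E\|\hat X\|_C^2\le n\chi\|X\|_F^2$. The expected increase of the last term of $\Lambda$ is therefore at most

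$$2\langle V-V^*,C(X-V)\rangle+\rho\|X\|_F^2+\rho\|V\|_C^2.$$

Adding (5.6), the expected increase of $\Lambda$ is at most

$$2\langle Y-CV^*,X\rangle-(1-3\rho)\sum_i\Delta_i(d^*)\|X_i\|_2^2+\psi(d^*)+\|V^*\|_C^2+\Big[2\rho\|V\|_C^2-\|V-V^*\|_C^2\Big]+5\rho.$$

The bracket is at most $4\rho\|V^*\|_C^2\le4\rho$. Maximizing over $X$ and using equality in (5.3) at $(V^*,d^*)$, we obtain the bound $v/(1-3\rho)+9\rho\le v+13\rho$.

Summing over the iterations and using (5.4),

$$\mathbb E\big[f_{YY^T}(\bar d)+\psi(\bar d)\big]-v\le13\rho+\frac{2+\frac32\log(q(1+b/\theta))}{q}\le14\rho=\frac\zeta4 .$$

By strong convexity, the excess of the objective over $v$ is at least $\kappa\|\bar d-d^*\|_2^2$. Markov's inequality completes the proof. □

A sketch with few columns need not approximate $f_P$ uniformly on $K$. The next lemma shows that relative accuracy of the gradient at a single point is enough. It depends on the nonnegativity of the perturbations.

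**Lemma 5.3** *Let $P,\hat P\succeq0$ with $\operatorname{tr}P\le1$ and $\operatorname{tr}\hat P\le2$, and let $\psi$ be as in Lemma 5.2. Let $x$ and $y$ minimize $f_P+\psi$ and $f_{\hat P}+\psi$ on $K$, respectively. Put $g=-\nabla f_P(x)$ and $\hat g=-\nabla f_{\hat P}(x)$. If $|\hat g_i-g_i|\le\zeta g_i$ for all $i$, then $\kappa\|x-y\|_2^2\le2\zeta$.*

**Proof.** Optimality of $x$ and of $y$ gives

$$g^T(y-x)+\kappa\|x-y\|_2^2\ \le\ \psi(y)-\psi(x)\ \le\ f_{\hat P}(x)-f_{\hat P}(y)-\kappa\|x-y\|_2^2 .$$

In particular $g^T(y-x)\le2$. Convexity gives $g^Tx\le f_P(0)-f_P(x)\le1$, so $g^T(x+y)\le4$. It also gives $f_{\hat P}(x)-f_{\hat P}(y)\le\hat g^T(y-x)$. Since $g,x,y\ge0$,

$$2\kappa\|x-y\|_2^2\le(\hat g-g)^T(y-x)\le\zeta g^T(x+y)\le4\zeta.\qquad\square$$

**Lemma 5.4** *At iteration $t$ of step 1 of Correct, let $Z=\operatorname{tr}e^{\alpha S}$ and $P=e^{\alpha S}/Z$. Except with probability $3rp_0$,*

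$$f_P(d^{(t)})\le\min_Kf_P+\alpha.$$

*Any one sketch of such a sum $S$ satisfies $Z/2\le\|F\|_F^2\le2Z$, except with probability $2p_0$.*

**Proof.** Let $x_0$ minimize $f_P$ on $K$. For $i\ge1$, put $\psi_i(d)=\kappa_i\|d-z_{i-1}\|_2^2$, and let $x_i$ minimize $f_P+\psi_i$ on $K$. The point $x_i$ is determined before the $i$th matrix $\Omega$ is drawn. Apply (2.2) to the $2n$ columns of $P^{1/2}$ and $P^{1/2}R(x_i)$. Except with probability $2p_0$, all their squared lengths are preserved to relative error $\zeta$, and (4.4) holds.

Put $\hat Y=P^{1/2}\Omega$. The first $n$ columns give $|\|\hat Y\|_F^2-1|\le\zeta$. Also $\|F/\sqrt Z-\hat Y\|_F\le\zeta/10$, because $Z\ge1$. Thus $\|F\|_F/\sqrt Z$ differs from 1 by at most $0.7\zeta$. This proves the second assertion, and shows that $\|Y-\hat Y\|_F\le\zeta$. Consequently $|f_{YY^T}-f_{\hat Y\hat Y^T}|\le3\zeta$ on $K$.

Let $y$ and $y'$ minimize $f_{\hat Y\hat Y^T}+\psi_i$ and $f_{YY^T}+\psi_i$ on $K$. By (5.2), the other $n$ columns give the gradient hypothesis of Lemma 5.3, so $\kappa_i\|x_i-y\|_2^2\le2\zeta$. Adding the strong convexity inequalities at $y$ and $y'$ gives $\kappa_i\|y-y'\|_2^2\le3\zeta$.

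By Lemma 5.2 and Hoeffding's inequality, more than half of the outputs of Solve lie within $\sqrt{\zeta/\kappa_i}$ of $y'$, except with probability $p_0$. Then $z_i$ exists. Since two majorities intersect, it lies within $3\sqrt{\zeta/\kappa_i}$ of $y'$. Altogether,

$$\kappa_i\|z_i-x_i\|_2^2\le(\sqrt2+\sqrt3+3)^2\zeta\le40\zeta.$$

This also holds for $i=0$, with $\kappa_0=\zeta/(nb^2)$. Comparing $x_i$ with $x_{i-1}$,

$$f_P(x_i)\le f_P(x_{i-1})+\kappa_i\|x_{i-1}-z_{i-1}\|_2^2\le f_P(x_{i-1})+80\zeta.$$

Hence $f_P(x_r)\le\min_Kf_P+\alpha/2$. Finally, (5.2) gives

$$f_P(z_r)-f_P(x_r)\le\frac{\sqrt n}{\theta}\|z_r-x_r\|_2\le\frac{7nb}{\theta}2^{-r/2}\le\frac\alpha2.\qquad\square$$

**Lemma 5.5** *Suppose the conclusions of Lemma 5.4 hold throughout pass $j$ of Correct. If $M+D\succeq0$ for some $d\in K$, the pass does not reject. If the pass does not reject, then $M+\operatorname{diag}(u_j)\succeq-\eta W$.*

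**Proof.** Let $S_t$ be the sum after $t$ iterations, $Z_t=\operatorname{tr}e^{\alpha S_t}$, and $P_t=e^{\alpha S_{t-1}}/Z_{t-1}$. For $0\preceq R\preceq I$ we have $e^{\alpha R}\preceq(1+\alpha^2)I+\alpha R$. The Golden–Thompson inequality then gives

$$Z_t\le Z_{t-1}\big(1+\alpha f_{P_t}(d^{(t)})+\alpha^2\big).$$

Under the first hypothesis, $f_{P_t}(d^{(t)})\le\frac12+\alpha$ by (5.1). Thus $Z_T\le n\exp(\alpha T(\frac12+2\alpha))$, and the test in step 2 is passed.

Conversely, passing that test implies

$$Z_T\le4n\exp(\alpha T(\tfrac12+2\alpha))\le\exp(\alpha T(\tfrac12+3\alpha)).$$

By operator convexity, $R(u_j)\preceq S_T/T\preceq(\frac12+3\alpha)I$. Now apply (5.1). □

**Theorem 5.6** *Assume (4.2), with $G\ge\theta>0$, $0<\alpha\le1/100$, and $K$ any nonempty closed convex set. Let $0<p<1/2$. Correct can be run in $\tilde O(n^2\chi)$ operations and $\tilde O(n\chi)$ calls to $\Pi_K$ so that, with probability at least $1-p$:*

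1. *it accepts if $M+D\succeq0$ for some $d\in K$;*
2. *if it accepts, its output $d\in K$ satisfies $M+(1+14\alpha)D\succeq-\theta I$.*

*The hidden factors are fixed powers of $1/\alpha$ and $\ell=\log(2n(G+b)/(\theta\alpha p))$.*

**Proof.** Take $p_0=p/(JT(3r+2))$. Then $\log(1/p_0)=O(\ell)$, and $J,T,r,m,q,1/\zeta$ are bounded by fixed powers of $\ell/\alpha$. The cost follows from Lemma 5.1 and the $qt_0=\tilde O(n\chi)$ iterations of each call to Solve.

Condition (4.3) holds initially. By Lemma 5.5, it is preserved by every accepted pass in which the conclusions of Lemma 5.4 hold. Conditioning on the past and summing the failure probabilities, those conclusions hold throughout with probability at least $1-p$. The first assertion follows from Lemma 5.5.

In the last pass, that lemma gives $M+\operatorname{diag}(u_J)+\eta W\succeq0$. Unrolling the recurrence for $w$, we have componentwise

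$$u_J+\eta w\le\sum_{j=1}^J\eta^{J-j}u_j+\Big(\eta^JG+\frac{\eta\theta}{1-\eta}\Big)\mathbf 1\le\frac d{1-\eta}+\theta\mathbf 1 .$$

Since $(1-12\alpha)^{-1}\le1+14\alpha$, the second assertion follows. □

Theorem 5.6 also applies to sets $K$ that leave specified entries unperturbed or force groups of entries to be equal. Applied to norm balls, it gives our replacement for (2.1).

**Theorem 5.7** *Let $A\in R^{n\times n}$ be symmetric, and let $\omega>0$, $0<\epsilon<1$, $c\ge1$ and $0<p<1/2$. Let $N$ be any norm satisfying (4.1), and put $\sigma=\max\{0,\omega-\lambda_1(A)\}$. Algorithm 4.1 always returns a Cholesky factorization of $A+E$, with $E$ nonnegative and diagonal and*

$$\|E\|\le(1+\epsilon)c\,\big(\gamma+(n-1)\xi+\omega\big).\tag{5.7}$$

*With probability at least $1-p$, it performs only one factorization, and*

$$\lambda_1(A+E)\ge(1-\epsilon)\omega,\tag{5.8}$$

$$\|E\|\le(1+\epsilon)c\sigma,\tag{5.9}$$

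$$N(E)\le(1+\epsilon)\min\{N(D):D\text{ admissible},\ \|D\|\le c\sigma\}.\tag{5.10}$$

*In that event $E=0$ if $\lambda_1(A)\ge\omega$. If $c\ge\nu$, the restriction $\|D\|\le c\sigma$ can be dropped from (5.10).*

*Apart from factoring, the algorithm uses $\tilde O(n^2(1+\gamma/\omega))$ operations and $\tilde O(n(1+\gamma/\omega))$ projections onto sets $\{d\in[0,b]^n:N(d)\le\beta\}$. Here $\tilde O$ hides fixed powers of $1/\epsilon$ and $\log(2nc\nu G/(\omega p))$.*

**Proof.** Gerschgorin's theorem gives $M+GI\succeq0$. Thus (4.2) holds, $\sigma\le G$, and the fallback $E=GI$ is valid. Step 1 always gives $\bar\sigma\le e^{16\alpha}G$, and step 2 always gives $\|E\|\le e^{14\alpha}c\bar\sigma$. Since $e^{30\alpha}\le1+\epsilon$, we obtain (5.7).

There are $O(\alpha^{-1}\log(\nu G/(\alpha\omega)))$ calls to Correct. Each has $\chi=1+\gamma/(\alpha^2\omega)$ and $b\le2cG$. Dividing $p$ equally among the calls gives the stated cost. Assume from now on that all calls satisfy the conclusions of Theorem 5.6.

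Step 1 accepts whenever $\beta_j\ge\sigma$. Acceptance at $\beta_j$ implies

$$\sigma\le(1+14\alpha)\beta_j+\theta\le(1+15\alpha)\beta_j.$$

If the first acceptance is at $j=0$, then $\sigma\le\epsilon\omega$, and $E=0$ satisfies (5.8)–(5.10). Otherwise $\sigma>\beta_{j-1}\ge\beta_0$, and so $\sigma\le\bar\sigma\le e^{16\alpha}\sigma$.

Let $N^*$ be the minimum in (5.10). Every admissible $D$ has $\|D\|\ge\sigma$, and $\sigma I$ is admissible. Hence $\beta_0<\sigma\le N^*\le\nu\sigma\le\nu G$. For the first $\beta_j\ge N^*$, the set $K$ of step 2 contains a minimizer. Step 2 therefore accepts at some $\beta_j\le(1+\alpha)N^*$. It follows that

$$N(E)\le e^{15\alpha}N^*,\qquad\|E\|\le e^{30\alpha}c\sigma,\qquad A+E\succeq(\omega-\theta)I.$$

These give (5.8)–(5.10), and step 3 succeeds. Finally, an admissible $D$ of least norm satisfies $\|D\|\le N(D)\le\nu\sigma$, so the restriction is inactive when $c\ge\nu$. □

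## 6 Computational Considerations

The projections in Theorem 5.7 are inexpensive for the usual norms. For the maximum norm, the set is a cube. For the trace and Frobenius norms, the projection of $y$ clips $y_i-s$ and $y_i/(1+s)$, respectively, to $[0,b]$. The multiplier $s\ge0$ is found by sorting the breakpoints and solving one linear or quadratic equation, in $O(n\log n)$ operations. The same method applies group by group to the largest trace or Frobenius norm over a partition of the variables. In all these cases, for fixed $\epsilon$ and bounded $\gamma/\omega$, the total cost is $n^3/3+\tilde O(n^2)$ with high probability, using ordinary matrix arithmetic.

Theorem 5.7 measures safe positive definiteness by an eigenvalue, and its cost grows as the margin shrinks. SE99 uses the pivots, with a very small tolerance $\bar\tau$. That criterion can be kept, at a larger overhead that does not depend on $\bar\tau$.

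**Proposition 6.1** *Let $\gamma>0$, $\bar\tau>0$ and $0<\mu<1$. In the setting of Theorem 5.7, take $\epsilon=\mu$ and $\omega=\mu\gamma/2$. Use either a fixed order or maximum diagonal pivoting. There is a variant of Algorithm 4.1 that, with probability at least $1-p$, factors $A+E$ with $E$ nonnegative and diagonal, and has these properties:*

1. *$E=0$ if $A$ is positive definite with all pivots at least $\bar\tau\gamma$;*
2. *$\|E\|\le c\,\big((1+\mu)\max\{0,-\lambda_1(A)\}+\mu\gamma\big)$;*
3. *(5.8)–(5.10) hold if $\lambda_1(A)<-\omega$;*
4. *the extra work is $\tilde O(n^{5/2})$ operations and $\tilde O(n)$ projections, independently of $\bar\tau$.*

**Proof.** To *test* a symmetric matrix $S$ whose diagonal entries are at most $\gamma$, reject if some $|S_{ij}|>\gamma$. Otherwise call Correct with $M=S$, $G=n\gamma$, $\theta=b=\omega$ and $K=\{0\}$. By Theorem 5.6, outside its failure event, the test accepts if $S\succeq0$, and acceptance implies $S\succeq-\omega I$.

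First test $A$. If it is rejected, run Algorithm 4.1. Otherwise take ordinary Cholesky steps in batches of $\lceil\sqrt n\rceil$. Save the Schur complement $S$ before each batch, and test the new one after it. If a pivot is below $\bar\tau\gamma$ or a test rejects, restore the saved $S$ and finish by factoring $S+2\omega I$. This matrix is positive definite, because $S$ was accepted, and in this case $\|E\|=2\omega=\mu\gamma$.

Divide $p$ among the $O(\sqrt n)$ tests and the possible call to Algorithm 4.1. Under the hypothesis of assertion 1, every Schur complement is positive definite, so nothing is added. Assertion 2 follows from (5.9) and the preceding paragraph. If $\lambda_1(A)<-\omega$, the first test rejects, which gives assertion 3. The tests and copies cost $\tilde O(n^{5/2})$, and at most one batch, costing $O(n^{5/2})$, is discarded. □

These results are asymptotic. The nested loops produce high powers of $1/\epsilon$ and of the logarithms, and we report no numerical experiments or rounding error analysis. We do not claim that the method competes with SE99 at practical dimensions. It also reads all of $A$ before elimination begins, which SE99 avoids. We leave open whether the same guarantees can be obtained at nearly quadratic cost deterministically, or with a weaker dependence on $\gamma/\omega$.
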